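\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{center}
{\Large\bf Minimax rates in network models with unrestricted parameters and a noisy degree sequence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of the edge probabilities $F(\alpha_i+\alpha_j)$ of a network on $n$ vertices from a degree sequence observed with noise of size $\sigma$. No condition is placed on $\alpha\in\R^n$. For every continuous monotone link $F$, the moment estimator has average error $O(n^{-1/4}+\sqrt{\sigma/n})$. Over the class of all links this rate is minimax up to a factor $\sqrt{\log n}$, even when the degrees are exact. For a class containing the log, logit and complementary log-log links, the minimax mean squared error under $\epsilon$-edge differential privacy is $1/(n\epsilon)$ up to logarithms. It is attained by a two-round release of degree sums that does not depend on the link. For reproducing the non-private fit, every mechanism that adds independent noise to the degrees is worse by a polynomial factor.
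\end{abstract}

\section{Introduction}

A network of personal contacts can seldom be published as it is. A common compromise is to publish its degree sequence with independent noise added, so that each edge is protected in the sense of differential privacy (see \cite{DMNS}, \cite{Hay} and \cite{KS}). The analyst then fits a model with one parameter per vertex. It is natural to ask how much of the model survives such a release, and whether a different release would preserve more.

The usual models take the edge probability to be $F(\alpha_i+\alpha_j)$ for a known link $F$ (see \cite{PW} and \cite{YQW}). The logit link gives the $\beta$-model, whose maximum likelihood estimator was studied by \cite{CDS}, \cite{RPF} and \cite{YX}; see \cite{FJTY} for recent work on sparse networks. \cite{KS} proved consistency and asymptotic normality under discrete Laplace noise, and \cite{Chang} treated randomly flipped edges. \cite{MN} studied private minimax rates for bounded parameters. Our starting point is \cite{LWLG}, who consider the moment estimator for a general link and sub-Gamma noise. Their conditions force $Q_n=\max_{i<j}|\alpha_i+\alpha_j|$ to be $O(\log\log n)$. They ask whether this can be relaxed, and how the answer depends on the configuration of the parameters. All of these works restrict the parameters, as any theory for $\alpha$ itself must: the parameter of a vertex that is almost surely isolated cannot be estimated.

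In this paper, we take the edge probabilities as the target and remove the restriction entirely. There are three main contributions. First, the moment estimator is consistent, uniformly over all links and all $\alpha\in\R^n$, whenever the noise is $o(n)$. Second, its rate, which is $n^{-1/4}$ per pair for noise up to $\sqrt n$, is optimal up to $\sqrt{\log n}$ among all estimators based on degrees. The whole graph allows a mean squared error of order $(\log n)/n$, so for a general link the loss comes from keeping only the degrees. Third, for the standard links we find the optimal rate under edge privacy and a mechanism that attains it. We also show that independent noise, whatever its distribution, cannot reproduce the non-private fit at that rate.

The upper bounds rest on two inequalities that recover a matrix of the model from its row sums. Stability results of this kind are known for bounded parameters (see \cite{CDS} and \cite{LM}), and for zero-one matrices in discrete tomography (see \cite{vD}). Ours hold uniformly up to the boundary of the model. The main lower bound embeds in the network the estimation of an $\ell_1$-norm, and uses the moment-matching priors of \cite{LNS} and \cite{CL}. The second round of our mechanism is the binary tree method of \cite{DNPR} and \cite{CSS}.

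Section 2 describes the models, the noise and the two inequalities. Section 3 states the estimators and the main theorems. Section 4 contains a discussion, and all proofs are in the Appendix.

\textbf{Notation}: We take $n\ge3$. Matrices indexed by vertices are symmetric with zero diagonal, and $\|M\|_q^q=\sum_{i<j}|M_{ij}|^q$. The vector of row sums of $M$ is $d(M)$, so that
\begin{equation}\label{eq:dual}
\langle v,d(M)\rangle=\sum_{i<j}M_{ij}(v_i+v_j),\qquad v\in\R^n.
\end{equation}
For a vector $y$ and a set $U$, put $y(U)=\sum_{i\in U}y_i$. We write $t_\pm=\max(\pm t,0)$, $\TV$ for total variation distance, and $\|\cdot\|_{\HS}$ for the Euclidean norm of a tensor. The positive constants $c,C$ may change from line to line. They are absolute, except that for regular links they may depend on $\kappa$ and $L$ below.

\section{Null models and noisy degree sequences}

\subsection{Several links}

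A \emph{link} is any continuous nondecreasing function $F:\R\to[0,1]$. Given $\alpha\in\R^n$, the adjacency matrix $A$ has independent Bernoulli entries above the diagonal, with means
\[
P(\alpha)_{ij}=F(\alpha_i+\alpha_j).
\]
Let $d=d(A)$ be the degree sequence, and let $\cP_F$ be the closure of $\{P(\alpha):\alpha\in\R^n\}$. The degree polytope is $\cD=\{d(W):0\le W_{ij}\le1\}$.

\begin{definition}[Regular link]
A link is regular if it is Lipschitz, $F(-\infty)=0$, $F(\infty)=1$, and there are $\kappa,L>0$ with $\kappa F(1-F)\le F'\le L$ almost everywhere.
\end{definition}

The three links of \cite{LWLG}, namely $\min(e^x,1)$, $e^x/(1+e^x)$ and $1-\exp(-e^x)$, are regular with $\kappa=L=1$. Translating $F$ does not change $\cP_F$, so we normalize regular links by $F(0)=1/2$. The function $\log\{F/(1-F)\}$ has slope at least $\kappa$ where it is finite. Hence, with $p=F(x)$,
\begin{equation}\label{eq:odds}
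u\{F(x+u)-q(u)\}\ge0\quad\text{for all }u,\qquad\text{where } q(u)=\frac{pe^{\kappa u}}{1-p+pe^{\kappa u}}.
\end{equation}
In particular $F(-u)\le e^{-\kappa u}$ and $1-F(u)\le e^{-\kappa u}$ for $u\ge0$.

\subsection{The sub-Gamma noisy sequence}

The noisy degree sequence is
\begin{equation}\label{eq:noise}
\tilde d_i=d_i+e_i,\qquad \E e_i=0,\qquad \E e_i^2\le\sigma^2,
\end{equation}
where $e_1,\dots,e_n$ are independent of each other and of $A$. A sub-Gamma variable with variance factor $\upsilon$ has variance at most $\upsilon$. Thus \eqref{eq:noise} includes the mechanisms of \cite{LWLG}, with $\sigma^2=\max_i\upsilon_i$.

\begin{definition}[Edge privacy]
A randomized function of the graph is $\epsilon$-edge private if changing one edge changes the probability of each event by a factor of at most $e^\epsilon$.
\end{definition}

For example, \eqref{eq:noise} with Laplace noise of scale $2/\epsilon$ is $\epsilon$-edge private.

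\subsection{Stability of the moment equations}

\begin{lemma}[Stability for all links]\label{lem:all}
For every link $F$ and all $P,Q\in\cP_F$,
\[
\|P-Q\|_1\le 2n\,\|d(P)-d(Q)\|_1^{1/2}.
\]
\end{lemma}

In particular a matrix in $\cP_F$ is determined by its row sums.

\begin{lemma}[Existence]\label{lem:exist}
If $F$ is regular, then each $y\in\cD$ is the vector of row sums of exactly one matrix $P[y]\in\cP_F$.
\end{lemma}

We call $P[d]$ the \emph{non-private fit}. For the logit link it is the extended maximum likelihood estimate.

The second inequality says that, for regular links, it is enough to know the individual degrees roughly and certain cumulative sums accurately. Given $w\in\R^n$ and an integer $1\le m\le n$, put $J=\lfloor n/m\rfloor$ and
\begin{equation}\label{eq:U}
U_0=\{1,\dots,n\},\quad \omega_0=J,\qquad U_j=\{i:w_i\ge jm\},\quad\omega_j=1\quad(1\le j\le J).
\end{equation}

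\begin{lemma}[Stability for regular links]\label{lem:reg}
If $F$ is regular, then for all such $w,m$ and all $x,y\in\cD$,
\[
\|P[x]-P[y]\|_2^2\le C\log n\,\Big\{nm+\frac{\|x-w\|_2^2+\|y-w\|_2^2}{m}+\sum_{j=0}^J\omega_j|x(U_j)-y(U_j)|\Big\}.
\]
\end{lemma}

\section{Estimation and its minimax properties}

\subsection{General links}

The moment equations $d(P(\alpha))=\tilde d$ need not have a solution. We therefore define
\[
\widehat P\in\arg\min_{Q\in\cP_F}\|d(Q)-\tilde d\|_1 .
\]
A minimizer exists by compactness. Whenever the estimator $\widehat\alpha$ of \cite{LWLG} exists, $\widehat P=P(\widehat\alpha)$.

\begin{theorem}[Consistency]\label{thm:upper}
Under \eqref{eq:noise}, for every link $F$ and every $\alpha\in\R^n$,
\[
\E\|\widehat P-P(\alpha)\|_2^2\le\E\|\widehat P-P(\alpha)\|_1\le2n^{3/2}(\sqrt n+2\sigma)^{1/2}.
\]
\end{theorem}

After division by the number of pairs, this is $O(n^{-1/4}+\sqrt{\sigma/n})$. The next theorem shows that both exponents are correct.

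\begin{theorem}[Optimality]\label{thm:lower}
For all large $n$ and every $\sigma\in[0,n]$ there is a link $F$ with the following property. If the $e_i$ are $N(0,\sigma^2)$, then every estimator $P^*$ based on $\tilde d$, which may use $F$ and $\sigma$, satisfies
\[
\sup_{\alpha\in\R^n}\E\|P^*-P(\alpha)\|_2^2\ge \frac{c\,n^{3/2}(\sqrt n+\sigma)^{1/2}}{\sqrt{\log n}}.
\]
\end{theorem}

The case $\sigma=0$ gives the lower bound $cn^{7/4}/\sqrt{\log n}$ for every release computed from the degree sequence, and hence for every noise distribution.

By contrast, the whole graph allows the risk $O(n\log n)$ for every link. Indeed, round $F$ down to multiples of $1/n$. The rounded matrix is determined by the position of $\alpha$ relative to at most $n^3$ hyperplanes, so it takes $e^{O(n\log n)}$ values. Least squares over this finite set has risk $O(n\log n)$.

\subsection{Regular links}

Suppose we are given an estimate $w$ of $d$, and estimates $Z_j$ of the sums $d(U_j)$ over the sets \eqref{eq:U}. Define
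\begin{equation}\label{eq:est}
\Gamma(y)=\frac{\|y-w\|_2^2}{m}+\sum_{j=0}^J\omega_j|y(U_j)-Z_j|,\qquad
\tilde y=\arg\min_{y\in\cD}\Gamma(y),\qquad \widetilde P=P[\tilde y].
\end{equation}
Finding $\tilde y$ is a convex program that does not involve the link.

\begin{theorem}[Independent noise]\label{thm:indep}
Let $F$ be regular and assume \eqref{eq:noise}. In \eqref{eq:est} take $w=\tilde d$, $Z_j=\tilde d(U_j)$ and $m=\min(n,1+\lfloor\sigma+\sigma^{1/2}n^{1/4}\rfloor)$. Then for every fixed graph
\[
\E\|\widetilde P-P[d]\|_2^2\le C\,(n+n\sigma+n^{5/4}\sigma^{1/2})\log n .
\]
The same bound holds for $\E\|\widetilde P-P(\alpha)\|_2^2$, for every $\alpha\in\R^n$.
\end{theorem}

The term $n^{5/4}\sigma^{1/2}$ arises because independent errors accumulate in the sums $\tilde d(U_j)$. The following \emph{two-round mechanism} avoids this. Let $m=\min(n,\lceil\epsilon^{-1}\log n\rceil)$.
\begin{enumerate}[(1)]
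\item Release $w=d+e$, with independent Laplace noise of scale $4/\epsilon$.
\item Form the bins $U_0\setminus U_1,\dots,U_{J-1}\setminus U_J,U_J$. Append empty bins until there are $2^h$, where $h=\lceil\log_2(J+1)\rceil$. For each dyadic interval of bins, release the total degree of its vertices with independent Laplace noise of scale $4(h+1)/\epsilon$.
\end{enumerate}
Each $U_j$ is a disjoint union of at most $h+1$ dyadic intervals. Let $Z_j$ be the sum of the corresponding released numbers.

\begin{theorem}[Optimal private release]\label{thm:private}
Let $F$ be regular and $1/n\le\epsilon\le1$.
\begin{enumerate}[\rm(a)]
\item The two-round mechanism is $\epsilon$-edge private. The estimator \eqref{eq:est} satisfies
\[
\max_{A}\E\|\widetilde P-P[d(A)]\|_2^2\le \frac{Cn\log^2n}{\epsilon},\qquad
\sup_{\alpha\in\R^n}\E\|\widetilde P-P(\alpha)\|_2^2\le \frac{Cn\log^2n}{\epsilon}.
\]
\item Every $\epsilon$-edge private estimator $P^*$, even one that uses the whole graph, satisfies
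\[
\sup_{\alpha\in\R^n}\E\|P^*-P(\alpha)\|_2^2\ge cn/\epsilon .
\]
\item Let $n$ be large and $\epsilon\ge n^{-1/2}$. Suppose that $d+e$ is $\epsilon$-edge private, where $e_1,\dots,e_n$ have arbitrary distributions and are independent of each other and of $A$. Then every $P^*$ based on $d+e$ satisfies
\[
\max_{A}\E\|P^*-P[d(A)]\|_2^2\ge c\,n^{5/4}\epsilon^{-1/2}.
\]
\end{enumerate}
\end{theorem}

For fixed $\epsilon$, the bounds in (a) and (c) differ by the factor $n^{1/4}/\log^2n$. Part (c) applies in particular to the discrete Laplace mechanism of \cite{KS}, followed by any method of denoising.

\section{Summary and discussion}

For estimating edge probabilities from noisy degrees, no condition on $Q_n$ is needed. The rate depends strongly on the link. Over all links, the mean squared error per pair is $n^{-1/4}$ up to a logarithm, noise of size up to $\sqrt n$ does not change this order, and the plain moment estimator attains it. For regular links the error falls to $1/(n\epsilon)$ up to logarithms, and the design of the noise begins to matter.

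Some questions remain. The upper and lower bounds differ by logarithmic factors. The link in Theorem \ref{thm:lower} depends on $n$ and $\sigma$, and we have not determined the rate for a fixed heavy-tailed link such as the Cauchy distribution function. Theorem \ref{thm:private}(c) shows that the term $n^{5/4}\sigma^{1/2}$ is necessary for reproducing the non-private fit on every graph. We have not shown that it is necessary for estimating $P(\alpha)$ when the graph is drawn from the model. Directed and weighted networks, and models with covariates, are also left for future study.

\section{Appendix}

\subsection{Proofs in Section 2}

\subsubsection{Proof of Lemma \ref{lem:all}}

By continuity we may take $P=P(\alpha)$ and $Q=P(\beta)$. Put $\Delta=P-Q$, $r=d(\Delta)$ and $z=\alpha-\beta$, and label the vertices so that $|z_1|\ge\dots\ge|z_n|$. For $i<j$, the sum $z_i+z_j$ is zero or has the sign of $z_i$. Since $F$ is monotone, $\Delta_{ij}\operatorname{sign}(z_i)=|\Delta_{ij}|$.

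Apply \eqref{eq:dual} with $v_i=\operatorname{sign}(z_i)1\{i\le k\}$. Every term on the right is nonnegative, and the terms with $i\le k<j$ equal $|\Delta_{ij}|$. Hence $\sum_{i\le k<j}|\Delta_{ij}|\le\|r\|_1$. Summing over $k$ gives
\[
\sum_{i<j}(j-i)|\Delta_{ij}|\le n\|r\|_1 .
\]
For any real $t>0$, at most $nt$ pairs have $j-i\le t$. As $|\Delta_{ij}|\le1$, we get $\|\Delta\|_1\le nt+n\|r\|_1/t$. Minimizing over $t$ completes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:exist}}

Let $\Psi(s)=\int_0^sF$. For a matrix $W$ with entries in $[0,1]$ put
\[
\ell_W(\beta)=\sum_{i<j}\{\Psi(\beta_i+\beta_j)-W_{ij}(\beta_i+\beta_j)\}.
\]
For $0<\theta<1$ let $W^\theta_{ij}=(1-\theta)W_{ij}+\theta/2$. The tail bounds after \eqref{eq:odds} give $\Psi(s)\ge s_+-1/\kappa$, so each term of $\ell_{W^\theta}$ is at least $\theta|\beta_i+\beta_j|/2-1/\kappa$. For $n\ge3$ we have $\|\beta\|_\infty\le\sum_{i<j}|\beta_i+\beta_j|$. Thus $\ell_{W^\theta}$ has a minimizer $\beta$, and $d(P(\beta))=d(W^\theta)$.

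Letting $\theta\to0$ and using compactness, we obtain a matrix in $\cP_F$ with row sums $d(W)$. It is unique by Lemma \ref{lem:all}. For later use we note that, by $\ell_{W^\theta}(0)=0$ and Lemma \ref{lem:all}, the minimizer satisfies
\begin{equation}\label{eq:approx}
\sum_{i<j}|\beta_i+\beta_j|\le\frac{n^2}{\kappa\theta},\qquad \|P(\beta)-P[d(W)]\|_1\le2n^2\sqrt\theta .
\end{equation}
\qed

\subsubsection{Proof of Lemma \ref{lem:reg}}

By continuity we may take $x=d(P(\alpha))$ and $y=d(P(\beta))$. Let $T=5\kappa^{-1}\log n$, so that $F(-T)\le n^{-5}$ and $1-F(T)\le n^{-5}$.

\emph{Step 1: compressing the parameters.} Put $t_0=0$. Let $t_{k+1}$ be the smallest $t$ such that each of $(t_k,t]$ and $[-t,-t_k)$ contains at least $m$ of the $\alpha_i$. Stop when no such $t$ exists, which happens after at most $n/(2m)$ steps. Let $\cT$ be the set of points $\pm t_k$, let $V=\cT+[-T,T]$, and define
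\[
\alpha_i'=\int_0^{\alpha_i}1_V(u)\,du .
\]
Then $|\alpha_i'|\le2Tn/m$. Since $V$ is symmetric, $\alpha_i'+\alpha_j'=\int_{-\alpha_j}^{\alpha_i}1_V$, which lies between $0$ and $\alpha_i+\alpha_j$.

Call the pair $ij$ \emph{good} if the closed interval with endpoints $-\alpha_j$ and $\alpha_i$ meets $\cT$. Such an interval is contained in $V$ or meets it in length at least $T$. So for a good pair either $\alpha_i'+\alpha_j'=\alpha_i+\alpha_j$ or $|\alpha_i'+\alpha_j'|\ge T$. In both cases
\begin{equation}\label{eq:good}
|F(\alpha_i'+\alpha_j')-F(\alpha_i+\alpha_j)|\le n^{-5}.
\end{equation}
If a pair is not good, then $\alpha_i$ and $\alpha_j$ have opposite signs and their absolute values lie in the same component of $(0,\infty)\setminus\cT$. In each component one of the two signs occurs fewer than $m$ times. Hence at most $nm$ pairs are not good.

Next let $\alpha_j<\alpha_i$, and let $N$ be the number of points of $\cT$ in $[\alpha_j+T,\alpha_i-T]$. Then $0\le\alpha_i'-\alpha_j'\le4T+2TN$. By construction, at least $(N-1)m$ vertices $l$ have $-\alpha_l$ in that interval. Each of them other than $i,j$ contributes at least $1/2$ to the sum of nonnegative terms
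\[
x_i-x_j=\sum_{l\ne i,j}\{F(\alpha_i+\alpha_l)-F(\alpha_j+\alpha_l)\}.
\]
Thus $N\le3+2(x_i-x_j)/m$, and for all $i,j$,
\begin{equation}\label{eq:coarse}
|\alpha_i'-\alpha_j'|\le10T(1+|x_i-x_j|/m).
\end{equation}
Construct $\beta'$ from $\beta$ in the same way.

\emph{Step 2: testing the row sums against $\alpha'-\beta'$.} Fix a pair, and let $s,t,s',t'$ be its sums for $\alpha,\beta,\alpha',\beta'$. Put $\Delta=F(s)-F(t)$. Since $0\le F'\le L$, we have $\{F(s')-F(t')\}(s'-t')\ge\{F(s')-F(t')\}^2/L$. If the pair is good for both $\alpha$ and $\beta$, then \eqref{eq:good} gives
\[
\Delta(s'-t')\ge\Delta^2/L-CTn^{-4}.
\]
For every pair we have $\Delta(s'-t')\ge-CT$. This is clear if $|s'-t'|\le2T$. If $s'-t'>2T$, then $s>T$ or $t<-T$, so $\Delta\ge-n^{-5}$, while $s'-t'\le 8Tn$. The remaining case is symmetric. Summing over pairs and using \eqref{eq:dual},
\begin{equation}\label{eq:test}
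\|P(\alpha)-P(\beta)\|_2^2\le L\langle\alpha'-\beta',x-y\rangle+CTnm .
\end{equation}

\emph{Step 3: summation by parts.} Let $g(t)=\min_i\{\alpha_i'+10T|t-x_i|/m\}$. This function has Lipschitz constant $10T/m$ and $|g(0)|\le CTJ$. By \eqref{eq:coarse}, $|g(x_i)-\alpha_i'|\le10T$. Let $j_i$ be the largest $j$ with $i\in U_j$. Since $0\le x_i\le n$, we have $|j_im-x_i|\le m+|w_i-x_i|$. Therefore
\[
\alpha_i'=g(0)+\sum_{j=1}^J\{g(jm)-g(jm-m)\}1\{i\in U_j\}+O\big(T+T|w_i-x_i|/m\big),
\]
and
\[
|\langle\alpha',x-y\rangle|\le CT\sum_{j=0}^J\omega_j|x(U_j)-y(U_j)|+CT\sum_i\Big(1+\frac{|w_i-x_i|}{m}\Big)|x_i-y_i| .
\]
The last sum is at most $C\{nm+(\|x-w\|_2^2+\|y-w\|_2^2)/m\}$. The same argument applies to $\beta'$. Substituting in \eqref{eq:test} proves the lemma. \qed

\subsection{Proofs in Section 3}

\subsubsection{Preliminaries}

The first lemma uses the standard exponential inequality method for likelihood estimators (see \cite{Zhang}). Property \eqref{eq:odds} makes it applicable to the moment equations.

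\begin{lemma}\label{lem:fit}
If $F$ is regular, then $\E\|P[d]-P(\alpha)\|_2^2\le Cn\log n$ for every $\alpha\in\R^n$.
\end{lemma}

\begin{proof}
Fix $\beta$ and a pair $ij$. Put $x=\alpha_i+\alpha_j$, $x+t=\beta_i+\beta_j$ and $p=F(x)$. The pair contributes
\[
Y=(A_{ij}-p)t-\int_0^t\{F(x+u)-p\}\,du
\]
to $\ell_A(\alpha)-\ell_A(\beta)$. With $q$ as in \eqref{eq:odds}, $\log\E e^{\kappa t(A_{ij}-p)}=\kappa\int_0^t\{q(u)-p\}du$. A direct calculation then gives
\[
\log\E e^{\kappa Y/2}=\log\Big\{\sqrt{pq(t)}+\sqrt{(1-p)(1-q(t))}\Big\}-\frac\kappa2\int_0^t\{F(x+u)-q(u)\}\,du .
\]
The first term is at most $-\{p-q(t)\}^2/2$. The integrand vanishes at $0$, has the sign of $u$, and has Lipschitz constant at most $L+\kappa$. So the integral is at least $\{F(x+t)-q(t)\}^2/\{2(L+\kappa)\}$. Hence $\log\E e^{\kappa Y/2}\le-c\{F(x+t)-p\}^2$, and by independence
\begin{equation}\label{eq:exp}
\E\exp\Big[\frac\kappa2\{\ell_A(\alpha)-\ell_A(\beta)\}+c\|P(\beta)-P(\alpha)\|_2^2\Big]\le1 .
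\end{equation}

Apply \eqref{eq:approx} with $W=P(\alpha)$ and $\theta=n^{-8}$. Replacing $\alpha$ by the resulting vector changes the law of $A$ by at most $2n^{-2}$ in total variation, and the risk by $O(1)$. We may thus assume $\sum_{i<j}|\alpha_i+\alpha_j|\le n^{10}/\kappa$.

Now let $\hat\beta$ minimize $\ell_{A^\theta}$ with $\theta=n^{-10}$. Since $0\le\Psi(s)-s/2\le|s|/2$, we get $\ell_A(\hat\beta)\le\ell_A(\alpha)+C$. By \eqref{eq:approx}, $\|\hat\beta\|_\infty\le Cn^{12}$ and $\|P(\hat\beta)-P[d]\|_1\le C$. These three bounds persist when $\hat\beta$ is rounded to $n^{-2}\mathbb Z^n$. The rounded vector lies in a fixed set of $e^{Cn\log n}$ points. By \eqref{eq:exp} and Jensen's inequality, the maximum of the exponent in \eqref{eq:exp} over this set has expectation at most $Cn\log n$. The lemma follows.
\end{proof}

The next lemma is proved by the usual interpolation and cumulant expansion (see \cite{LP}).

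\begin{lemma}\label{lem:clt}
Let $Y=\sum_f(A_f-\E A_f)v_f$, where the $A_f$ are independent Bernoulli variables with variances $s_f$ and third central moments $k_f$, and the $v_f$ are fixed vectors. Let $Z\sim N(0,I)$ and $G\sim N(0,\Sigma)$ be independent of $Y$ and of each other. Then, in any dimension,
\[
\TV(Y+Z,G+Z)\le C\Big\{\Big\|\sum_fs_fv_f^{\otimes2}-\Sigma\Big\|_{\HS}+\Big\|\sum_fk_fv_f^{\otimes3}\Big\|_{\HS}+\sum_fs_f\|v_f\|_2^4\Big\}.
\]
\end{lemma}

\begin{proof}
For $0\le h\le1$ let $\psi(y)=\E h(y+Z)$. Orthogonality of the Hermite polynomials gives $|\langle S,\nabla^k\psi(y)\rangle|\le\sqrt{k!}\,\|S\|_{\HS}$ for every symmetric $k$-tensor $S$. For a centered bounded variable $X$, Taylor's formula gives
\[
\E Xg(X)=\E X^2\,\E g'(X)+\tfrac12\E X^3\,\E g''(X)+O(\E X^4\sup|g'''|).
\]
Put $Y_t=\sqrt t\,Y+\sqrt{1-t}\,G$. Apply the expansion to each $A_f-\E A_f$, whose fourth moment is at most $s_f$, and integrate by parts in $G$. This yields
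\[
\frac{d}{dt}\E\psi(Y_t)=\frac12\E\Big\langle\sum_fs_fv_f^{\otimes2}-\Sigma,\nabla^2\psi(Y_t)\Big\rangle+\frac{\sqrt t}4\E\Big\langle\sum_fk_fv_f^{\otimes3},\nabla^3\psi(Y_t)\Big\rangle+O\Big(\sum_fs_f\|v_f\|_2^4\Big).
\]
Integrate over $0<t<1$.
\end{proof}

We also need two published results.

\begin{lemma}[\cite{CL}, Lemma 1]\label{lem:mm}
For each even $k\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments, such that $\int|t|\,d\nu_1-\int|t|\,d\nu_0$ is twice the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $k$. By Bernstein's theorem, this difference lies between $c/k$ and $C/k$.
\end{lemma}

\begin{lemma}[\cite{CGM}, special case of Theorem 1]\label{lem:cgm}
Let $a,b\to\infty$ with $a\asymp b$. Let $r\in\mathbb Z^a$ and $s\in\mathbb Z^b$ have the common sum $\lambda ab$, where $\lambda\to1/2$. Suppose their entries differ from the averages $\bar r,\bar s$ by $O(\sqrt a\log a)$. Then the number of zero-one matrices with row sums $r$ and column sums $s$ is
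\[
\binom{ab}{\lambda ab}^{-1}\prod_i\binom b{r_i}\prod_j\binom a{s_j}
\exp\Big\{-\frac12\Big(1-\frac{\sum_i(r_i-\bar r)^2}{\lambda(1-\lambda)ab}\Big)\Big(1-\frac{\sum_j(s_j-\bar s)^2}{\lambda(1-\lambda)ab}\Big)+o(1)\Big\}.
\]
\end{lemma}

For a matrix of independent fair coins, the hypotheses hold with probability tending to one, and the exponent tends to zero in probability. Hence the joint law of its row sums and column sums is within $o(1)$, in total variation, of the law with the same marginals under which they are conditionally independent given the total.

\subsubsection{Proof of Theorem \ref{thm:upper}}

Write $P=P(\alpha)$. By the definition of $\widehat P$, $\|d(\widehat P)-d(P)\|_1\le2\|\tilde d-d(P)\|_1$. Each degree has variance at most $n/4$, so $\E\|\tilde d-d(P)\|_1\le n(\sqrt n/2+\sigma)$. Lemma \ref{lem:all} and Jensen's inequality give the bound in $\|\cdot\|_1$. The entries of $\widehat P-P$ lie in $[-1,1]$, which gives the other inequality. \qed

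\subsubsection{Proof of Theorem \ref{thm:lower}}

We build a link under which a group $H$ of vertices gains edges at one end of a long chain of blocks and loses edges at the other. If the expected degrees along the chain are held fixed, every step of the chain must move by an amount given by the $\ell_1$-norm of the degree changes in $H$. That norm is hard to estimate.

\emph{Step 1: sizes.} Let $n_0=2\lfloor n/16\rfloor$, $\tau=\max(\sigma,\sqrt{n/8})$ and $a=c_0\tau$, where $c_0$ is a small absolute constant. Apply Lemma \ref{lem:mm} with $k_0=2\lceil\log n\rceil$ matched moments, and put
\[
\Phi_j=\frac{an_0}2\int|t|\,d\nu_j,\qquad \Lambda=\Phi_1-\Phi_0,\qquad m=\lceil10\sqrt\Lambda\rceil\asymp\sqrt{n\tau/\log n}.
\]
Since $m=o(n)$, there is an odd $K\to\infty$ with $n_0/2\le(K-2)m\le n_0$. Take disjoint vertex sets $H,B_1,B_K$ of size $n_0$, and \emph{inner blocks} $B_2,\dots,B_{K-1}$ of size $m$. Let $M$ be their union and $R$ its complement, so that $|R|\ge n/2$. Put $\eta=a/n_0$. We take $c_0$ small enough that $\eta\le0.05$.

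\emph{Step 2: the link.} For integers $z$ and $|t|\le n/4$ let
\[
F(nz+t)=\begin{cases}
\min(t_+,\eta),&z=-3K+1,\\
2\eta-\min(t_-,\eta),&z=-2K,\\
0.3+0.1z+\max\{-0.05,\min(t,0.05)\},&z=\pm1 .
\end{cases}
\]
For the other $z$, let $F(nz+t)$ be the constant $0$ if $z<-3K+1$, $\eta$ if $-3K+1<z<-2K$, $2\eta$ if $-2K<z<-1$, $0.3$ if $z=0$, and $1/2$ if $z\ge2$. Interpolate linearly on the remaining intervals. This defines a link.

We use parameters $\alpha_i=nx_i+u_i$ with $|u_i|\le n/8$. Here $x_i=-3K$ on $H$, $x_i=(-1)^{k+1}k$ on $B_k$, and $x_i=6K$ on $R$. The probability of a pair depends on $u$ only if the pair belongs to
\[
S=(H\times B_1)\cup(H\times B_K)\cup\bigcup_{k<K}(B_k\times B_{k+1}).
\]
All pairs in $M\times R$, and all pairs within $B_1$, have probability $1/2$.

\emph{Step 3: the parameters.} Split $H$ into couples. Let $\xi\in[-1,1]^H$ take opposite values on each couple, and set
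\[
\Phi=a\sum_{i\in H}(\xi_i)_+=a\sum_{i\in H}(\xi_i)_-,\qquad\phi=\Phi-\Phi_0+\Lambda .
\]
Assume that $0\le\phi\le3\Lambda$. Let $\theta$ be supported on the inner blocks, with sum zero on each, and with $|\theta_i|\le0.01$. Define $b_1=0$ and
\[
b_k+b_{k+1}=\frac{(-1)^k\phi}{|B_k||B_{k+1}|}.
\]
These sums are at most $0.03$ in absolute value. Also $b_{k+2}\ge b_k$ for odd $k$, so $b_K\ge0$.

Put $u_i=b_k+\theta_i$ on $B_k$ and $u_i=0$ on $R$. On $H$ put $u_i=\eta\xi_i$ if $\xi_i\ge0$, and $u_i=\eta\xi_i-b_K$ otherwise. Because $b_K\ge0$, the probabilities on $S$ are
\begin{equation}\label{eq:probs}
P_{ij}=\begin{cases}
\eta(\xi_i)_+,&i\in H,\ j\in B_1,\\
2\eta-\eta(\xi_i)_-,&i\in H,\ j\in B_K,\\
0.3+(-1)^k\Big(0.1+\dfrac{\phi}{|B_k||B_{k+1}|}\Big)+\theta_i+\theta_j,&i\in B_k,\ j\in B_{k+1}.
\end{cases}
\end{equation}

Let $X_i$ be the number of edges in $S$ at vertex $i$, and let $X_0$ be the total number of edges in $S$. Up to constants not depending on $(\xi,\theta)$, formula \eqref{eq:probs} gives
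\begin{equation}\label{eq:means}
\E X_i=\begin{cases}a\xi_i,&i\in H,\\ 0,&i\in B_1\cup B_K\text{ or }i=0,\\ \zeta_i:=\theta_i(|B_{k-1}|+|B_{k+1}|),&i\in B_k,\ 1<k<K.\end{cases}
\end{equation}

\emph{Step 4: the priors.} The variances of the inner degrees also depend on $\phi$, and we use $\theta$ to conceal this. For an inner block $B_k$, let $V_k(\phi)$ be the variance of $X_i$, $i\in B_k$, when $\theta=0$. Then $|V_k(\phi)-V_k(0)|\le2\phi/m\le m$, so
\[
\rho_k=m+V_k(0)-V_k(\phi)\in[0,2m].
\]
Under prior $j\in\{0,1\}$, draw one value of $\xi$ for each couple, independently from $\nu_j$. Condition on $|\phi-(1+j)\Lambda|\le\Lambda/4$. Given $\xi$, draw $\zeta$ independently on the inner blocks, with law $N(0,\rho_k(I-\mathbf1\mathbf1^\top/m))$ on $B_k$. Condition on $\|\zeta\|_\infty\le\sqrt m\log n$. Both events have probability $1-o(1)$, and on them the assumptions of Step 3 hold.

The statistic $\sum_{k=2}^{K-2}(-1)^k\sum_{B_k\times B_{k+1}}P_{ij}$ equals a constant plus $(K-3)\phi$. By the Cauchy--Schwarz inequality, any matrices $P^0,P^1$ in the supports of the two priors satisfy
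\begin{equation}\label{eq:sep}
\|P^0-P^1\|_2^2\ge\frac{(K-3)\Lambda^2}{4m^2}\ge cnm .
\end{equation}
This is the order claimed in the theorem. By Le Cam's method, it remains to show that the two marginal laws of $\tilde d$ are at total variation distance at most $1/2$.

\emph{Step 5: reduction to Gaussian noise.} Let $Z_i$ be independent standard normal variables. If $\tau=\sigma$, then $\tilde d$ can be simulated from $(X_i+\tau Z_i)_{i\in M}$, because the edges outside $S$ have a fixed law.

Suppose instead that $\tau=\sqrt{n/8}>\sigma$, and put $\tau_0=n^{0.9}$. We claim that $d$, and hence $\tilde d$, can be simulated from
\begin{equation}\label{eq:obs}
(X_i+\tau Z_i)_{i\in M},\qquad X_0+\tau_0Z_0,
\end{equation}
with a total variation error that is $o(1)$ uniformly in the parameters.

Let $r=|R|$, and let $N_i$ be the number of neighbours of $i\in M$ in $R$. These are independent $\mathrm{Bin}(r,1/2)$ variables. By the remark after Lemma \ref{lem:cgm}, the degrees in $R$ can be simulated from $\sum_iN_i$ with error $o(1)$. So it suffices to simulate the degrees of the vertices of $M$ together with the number of edges within $M$.

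Let $X'$ and $X_0'$ be the degree vector and the edge count of the subgraph on $B_1$. We show that
\begin{equation}\label{eq:shift}
\TV\big((X'+N,X_0'),(X'+N,X_0'+1)\big)\le C/n .
\end{equation}
Put $D=\binom{n_0}2$. From each state of this subgraph and $N$, and for each non-edge $ij$ in $B_1$ with $N_i,N_j\ge1$, transport $2/D$ times the probability of the state as follows: add the edge $ij$, and decrease $N_i$ and $N_j$ by one. This preserves $X'+N$ and increases $X_0'$ by one. Relative to the original law, the source and the target of the transport have densities
\[
\frac2D\sum_{i<j}(1-A_{ij})1\{N_i,N_j\ge1\}\qquad\text{and}\qquad\frac2D\sum_{i<j}A_{ij}\lambda_i\lambda_j,\quad\lambda_i=\frac{r-N_i}{N_i+1},
\]
where the sums are over pairs in $B_1$. The $\lambda_i$ are independent, with mean $1-2^{-r}$ and variance $O(1/n)$. So both densities have mean $1-O(2^{-r})$. In either sum, two distinct terms sharing a vertex have covariance $O(1/n)$, and terms with disjoint pairs are independent. Both variances are therefore $O(n^{-2})$, which proves \eqref{eq:shift}.

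By \eqref{eq:shift}, adding the nearest integer to $\tau_0Z_0$ to the edge count of $M$ costs $O(\tau_0/n)$ in total variation. Next we replace each $N_i$ by a rounded $N(r/2,r/4)$ variable. By Stirling's formula, the ratio of the two mass functions at $x$ standard deviations from the mean is $1+O((1+x^4)/n)$ for $|x|\le\log n$. Their squared Hellinger distance is thus $O(n^{-2})$, and replacing all the $N_i$ costs $o(1)$.

The resulting observation is obtained from \eqref{eq:obs} by adding $N(r/2,r/4-\tau^2)$ noise to the coordinates in $M$, rounding, and adding the edges within $M$ that are outside $S$. Here we use that $X$ is integer valued and that $r/4\ge\tau^2$. This proves the claim. From now on, coordinate $0$ is omitted when $\tau=\sigma$.

\emph{Step 6: normal approximation.} Fix $(\xi,\theta)$ in the support of either prior, and let $V_i=\operatorname{var}X_i$. Define $\bar V_i=V_k(\phi)$ on an inner block $B_k$. On $H\cup B_1\cup B_K$, let $\bar V_i$ be the variance obtained by setting $\xi,\phi,\theta$ to zero in \eqref{eq:probs}. Since $p(1-p)$ has Lipschitz constant one,
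\[
|V_i-\bar V_i|\le C(a+\sqrt m\log n),
\]
where $C$ does not depend on $c_0$.

Apply Lemma \ref{lem:clt} to the pairs $f=ij\in S$. The vector $v_f$ has entry $1/\tau$ at $i$ and $j$, and entry $1/\tau_0$ at $0$. The matrix $\Sigma$ is diagonal, with entries $\bar V_i/\tau^2$ on $M$ and zero at $0$. With $\bar m=\sqrt{n\tau}$ we have
\[
\sum_fs_f\le C(n^2\eta+nm)\le Cn\bar m,\qquad\sum_{i\in M}V_i^2\le Cn^2\bar m,\qquad|k_f|\le s_f .
\]
The diagonal entries in $M$ of the second-order tensor contribute at most $C\sqrt n(a+\sqrt m\log n)/\tau^2\le Cc_0+o(1)$. The other entries not involving coordinate $0$, together with the fourth-order term, contribute at most
\[
C\Big(\frac{\sqrt{n\bar m}}{\tau^2}+\frac{n\sqrt{\bar m}}{\tau^3}+\frac{n\bar m}{\tau^4}\Big)=O(n^{-1/8}).
\]
When coordinate $0$ is present we have $\bar m\asymp n^{3/4}$, and the entries involving it contribute at most
\[
C\Big(\frac{n\sqrt{\bar m}}{\tau\tau_0}+\frac{n\bar m}{\tau_0^2}\Big)=O(n^{-1/40}).
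\]
So, at a cost of $Cc_0+o(1)$, the coordinates of \eqref{eq:obs} may be taken to be independent normal variables. Their means are \eqref{eq:means}, and their variances are $\tau^2+\bar V_i$ on $M$ and $\tau_0^2$ at $0$.

\emph{Step 7: averaging over the priors.} Remove the conditioning on $\zeta$, at a cost of $o(1)$, and integrate it out. Given $\xi$, the coordinates in an inner block $B_k$ are now normal with a fixed mean and covariance
\[
\{\tau^2+V_k(0)+m\}I-\rho_k\mathbf1\mathbf1^\top/m .
\]
By the formula for the Kullback--Leibler divergence of normal laws and Pinsker's inequality, deleting the rank-one terms in all blocks costs $O(\sqrt K\,m/\tau^2)=o(1)$. After this, only the coordinates in $H$ depend on $\xi$, and we remove the conditioning on $\xi$ at a cost of $o(1)$.

The variances on $H$ are equal and fixed. For each couple, the standardized difference of its two coordinates is sufficient and has law $N(\mu\xi,1)$, with a fixed $0<\mu\le\sqrt2c_0\le1$. Expanding in Hermite polynomials and using the matched moments, the two mixtures of this law are at distance at most $(\sum_{l>k_0}1/l!)^{1/2}=o(1/n)$. Summing over couples gives $o(1)$.

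The total distance between the two marginal laws is thus at most $Cc_0+o(1)$. This is below $1/2$ for small $c_0$ and large $n$. Together with \eqref{eq:sep}, it proves the theorem. \qed

\subsubsection{Proof of Theorem \ref{thm:indep}}

Since $d\in\cD$, we have $\Gamma(\tilde y)\le\Gamma(d)$. Lemma \ref{lem:reg} and the triangle inequality give, for any $w$ and $Z$,
\begin{equation}\label{eq:oracle}
\|\widetilde P-P[d]\|_2^2\le C\{nm+\Gamma(d)\}\log n .
\end{equation}
If $m=n$ the theorem is trivial, so assume $m<n$. Fix the graph, and let $U_j^0$ be the sets \eqref{eq:U} formed from $d$ instead of $w$. These sets are not random, so $\E|e(U_j^0)|\le\sigma\sqrt n$. A vertex $i$ belongs to exactly one of $U_j$ and $U_j^0$ for at most $1+|e_i|/m$ values of $j$. Hence
\[
\E\Gamma(d)\le\frac{n\sigma^2}m+2J\sigma\sqrt n+n\sigma+\frac{n\sigma^2}m\le C(n\sigma+n^{5/4}\sigma^{1/2}).
\]
This proves the first assertion. The second follows from Lemma \ref{lem:fit}. \qed

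\subsubsection{Proof of Theorem \ref{thm:private}}

(a). One edge changes $d$ by $2$ in $\ell_1$-norm. For fixed $w$, it changes the vector of dyadic totals by at most $2(h+1)$. Each round is therefore $\epsilon/2$-edge private, and their composition is $\epsilon$-edge private.

The bounds are trivial if $m=n$. Otherwise, $\E|Z_j-d(U_j)|\le C\epsilon^{-1}\log^{3/2}n$, and so
\[
\E\Gamma(d)\le\frac{Cn}{\epsilon^2m}+\frac{Cn\log^{3/2}n}{\epsilon m}\le Cnm .
\]
Now apply \eqref{eq:oracle} and Lemma \ref{lem:fit}.

\medskip
(b). Let $k=\min(\lceil1/\epsilon\rceil,\lfloor n/2\rfloor)$, so that $1/3\le k\epsilon\le2$. Give $k$ vertices the parameter $2t$, and give each other vertex the parameter $-t$ or $-3t$. As $t\to\infty$, $P(\alpha)$ tends to a fixed graph. In it, each of the other $n-k$ vertices is joined to all or to none of the first $k$.

Choose these $n-k$ alternatives uniformly and independently. Switching one of them changes $k$ edges, and so changes the law of $P^*$ by a factor of at most $e^2$. On those $k$ pairs, the squared errors of any matrix against the two alternatives add up to at least $k/2$. The average risk is therefore at least $e^{-2}k(n-k)/4\ge cn/\epsilon$.

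\medskip
(c). \emph{The graphs.} Let $q=\lfloor c_1n^{1/4}\epsilon^{-1/2}\rfloor$ with $c_1$ a small absolute constant, and put $m=4q$ and $\Phi=mq$. Then $\Phi\le n/4$. Partition the vertices into $B_0,\dots,B_K$. The end blocks $B_0,B_K$ have at least $n/4$ vertices each, the inner blocks have $m$ vertices each, and $K\asymp n/m\ge c\sqrt n$. In the graph $A^0$, a vertex of $B_a$ is joined to a vertex of $B_b$, $a\le b$, exactly when $b$ is even.

Form a random graph $A^1$ by flipping $\Phi$ pairs between every two consecutive blocks. Between inner blocks, flip a $q$-regular bipartite graph. In each end block, independently choose $\Phi$ vertices uniformly at random. Flip one pair from each chosen vertex to the adjacent block, using each vertex of that block $q$ times. Every inner vertex gains $q$ edges and loses $q$ edges. So only the degrees of the chosen vertices change, each by one, and in the same direction within an end block.

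By privacy, the likelihood ratio of $e_i\pm1$ to $e_i$ lies in $[e^{-\epsilon},e^\epsilon]$. The corresponding $\chi^2$-divergence is at most $3\epsilon^2$. If $I,I'$ are independent uniform $\Phi$-subsets of an end block, comparison of the hypergeometric law with the binomial gives
\[
\E(1+3\epsilon^2)^{|I\cap I'|}\le\exp(12\epsilon^2\Phi^2/n).
\]
Hence the $\chi^2$-divergence of the law of $d(A^1)+e$ from that of $d(A^0)+e$ is at most $\exp(Cc_1^4)-1$. For small $c_1$ their total variation distance is at most $1/2$.

We have $A^0\in\cP_F$, by taking $\alpha_i=t(-1)^k(k+1)$ on $B_k$ and $t\to\infty$. So $P[d(A^0)]=A^0$. Put $Q=P[d(A^1)]$ and $\Delta=Q-A^0$. By Le Cam's method it suffices to prove that $\|\Delta\|_2^2\ge cnm$ for every realization of $A^1$.

\emph{The difference crosses every cut.} For $0\le k\le K$, apply \eqref{eq:dual} with $v_i=(-1)^{l+1}1\{l\ge k\}$ for $i\in B_l$. Each term $\Delta_{ij}(v_i+v_j)$ is nonnegative. Their sum is the same as for $A^1-A^0$, which has the same row sums. It is therefore $0$ for $k=0$, and $\Phi$ for $k\ge1$. The case $k=0$ shows that $\Delta$ vanishes on $B_a\times B_b$ when $b-a$ is even. The other cases then give
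\begin{equation}\label{eq:flow}
\sum_{a<k\le b}\ \sum_{B_a\times B_b}|\Delta_{ij}|=\Phi=m^2/4,\qquad1\le k\le K .
\end{equation}

By uniqueness, $Q$ is invariant under permutations within inner blocks. So for $2\le k\le K-1$, $|\Delta|$ has a constant value $\delta_k$ on $B_{k-1}\times B_k$, and $\delta_k\le1/4$ by \eqref{eq:flow}. In the row of a vertex of an end block, the entries of $\Delta$ have one sign and their absolute values sum to at most one. Its entries towards the adjacent block are thus at most $1/m\le1/4$ in absolute value. Hence $|\Delta_{ij}|\le1/4$ between all consecutive blocks.

\emph{The difference is concentrated on nearby blocks.} Take $\alpha$ with $P(\alpha)$ within $0.05$ of $Q$ in every entry. For $i\in B_a$ and $j\in B_b$ with $b-a$ odd and positive, put $s_{ij}=(-1)^b(\alpha_i+\alpha_j)$. For consecutive blocks, $s_{ij}\ge1/(5L)$, because $F(0)=1/2$ and $F'\le L$. In general $s_{ij}$ is the sum of these quantities along any path from $i$ to $j$ through consecutive blocks.

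Let $K/3\le k\le2K/3$ and $a<k\le b$. Choose $l\in\{k,k+1\}$ with the parity of $b$. The path has a step from $B_{l-1}$ to $B_l$, on which $A^0$ takes the same value as on $ij$. The quantity $s_{ij}$ exceeds the term of this step by at least $(b-a-1)/(5L)$. Applying \eqref{eq:odds} and letting $P(\alpha)\to Q$, we obtain
\[
|\Delta_{ij}|\le2(\delta_k+\delta_{k+1})\exp\{-\kappa(b-a-1)/(5L)\}.
\]
Substitution in \eqref{eq:flow} gives $m^2/4\le C(\delta_k+\delta_{k+1})(m^2+n^2e^{-cK})$. Since $K\ge c\sqrt n$, it follows that $\delta_k+\delta_{k+1}\ge c$ for all such $k$. Therefore
\[
\|\Delta\|_2^2\ge cKm^2\ge cnm\ge c\,n^{5/4}\epsilon^{-1/2}.
\]
This completes the proof. \qed

\end{document}
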